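# How Many Computations Must Each Agent Perform? Sharp Lower Bounds for Diagonally Dominant Convex Optimization

Claude

*Autonomous unpublished manuscript*

*Abstract*— We bound from below the number of partial derivatives that $n$ agents must evaluate to minimize a convex function over $[-1,1]^n$. The Hessian is diagonally dominant with margin $\mu$ and diagonal at most $L=\kappa\mu$, and any two variables may be coupled. For deterministic algorithms with exact arithmetic and free communication, we show that the optimal worst-case $\infty$-norm error after $bn$ evaluations tends to exactly $(1-1/\kappa)^{\lfloor b\rfloor}$ as $n\to\infty$. Gradient descent attains this value, so momentum cannot improve a computation count that is independent of $n$. For large $\kappa$, accuracy $\epsilon\le1/5$, and $n\ge(\kappa/\epsilon)^{25}$, the average agent needs $\Omega(\min\{\kappa\ln(1/\epsilon),\sqrt{\kappa\ln(1/\epsilon)\ln n}\})$ evaluations. This order is tight for quadratics whose unconstrained minimizer is feasible. Both lower bounds extend to randomized algorithms on non-quadratic objectives when the evaluations carry small adversarial errors.

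## I. INTRODUCTION

In block-based optimization, each agent owns one decision variable and evaluates the corresponding partial derivative. If the Hessian is diagonally dominant, then gradient descent tolerates unbounded delays between agents [2]. Recent work has sought faster methods with the same tolerance, using heavy ball momentum [3], Nesterov momentum [1], and generalized momentum [4].

Pond, Sebok, Bell, and Hale [1, Problem 3] ask for lower bounds on the numbers of computations and communications that each agent must execute to reach accuracy $\epsilon$. Their Theorem 3 gives a count that does not depend on the number of agents. Its proof shows that this many operation cycles *suffice* for their algorithm. It leaves open how many computations are *necessary*.

The lower bounds that we know of do not answer this question.

- Nesterov's quadratic [5] is diagonally dominant, but it is hard only for methods that stay in the span of their gradients. The rotation that extends the bound to all deterministic methods [6] destroys diagonal dominance.
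- The bounds for coordinate methods [7], delayed gradients [8], and value iteration [9] also impose span conditions.
- The finite-sum bounds of [10] cover general algorithms, but concern a different oracle and do not impose diagonal dominance.
- Bounds on rounds of communication [11] or of parallel queries [12] do not force more than one agent to work in each round.

In this paper we answer the computational part of the question for deterministic algorithms on densely coupled problems. We find the exact optimal count that is independent of $n$. For quadratics, we also find the optimal order once $n$ exceeds a polynomial in $\kappa/\epsilon$. We then prove the same lower bounds for randomized algorithms with inexact evaluations.

The main new tool is an adversary that makes a large block of the Hessian invisible to all past queries without violating any entrywise bound. Assigning the next link of a chain to agents that have recently been idle is an idea of Woodworth and Srebro [10]. Our randomized bounds use hidden random partitions, as in [12], together with couplings that remain inactive until a constant fraction of a block has been found.

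Section II states the problems and Section III constructs the adversary. Section IV derives the operation complexity, Section V treats randomized algorithms, and Section VI concludes.

## II. PRELIMINARIES AND PROBLEM STATEMENTS

### A. Notation

Let $\mathcal V=\{1,\dots,n\}$, $\mathcal X=[-1,1]^n$, and $\nabla_if=\partial f/\partial x_i$. We write $\langle\phi\rangle_B$ for the average of a vector $\phi$ over $B\subseteq\mathcal V$. Scalar functions and products are applied to vectors entrywise. We scale objectives so that $L=1$, and set $\mu=1/\kappa$ and $q=1-\mu$, where $\kappa>1$.

### B. Objectives and Algorithms

Let $\mathcal F_n$ be the set of $C^2$ functions on $\mathbb R^n$ whose Hessian satisfies

$$\mu+\sum_{j\ne i}|H_{ij}(x)|\le H_{ii}(x)\le1\qquad\text{for all } i\in\mathcal V,\ x\in\mathbb R^n .$$

These problems satisfy Assumptions 1–3 of [1]. Let $x^\star$ be the minimizer over $\mathcal X$. Let $\mathcal Q_n\subset\mathcal F_n$ consist of the quadratics whose unconstrained minimizer lies in $\mathcal X$.

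A *computation* $(i,x)$ is an evaluation of $\nabla_if(x)$ by agent $i$, at any $x\in\mathbb R^n$. An *algorithm* knows $n$ and $\kappa$, chooses each computation as an arbitrary function of all earlier answers, and outputs a point $\hat x$. Its *error* is $\|\hat x-x^\star\|_\infty$. Communication, memory, and arithmetic are free. The model therefore contains every decentralized method that accesses $f$ through partial derivatives, run under any fixed schedule.

Projected gradient descent iterates $G(x)=\Pi_{\mathcal X}[x-\nabla f(x)]$. Every row of $I-H(x)$ has absolute sum at most $q$, so

$$\|G(x)-G(x')\|_\infty\le q\|x-x'\|_\infty. \tag{1}$$

Started at $0$, it has error at most $q^k$ after $k$ computations per agent.

**Remark 1.** No sparsity pattern is promised to the algorithm. This corresponds to a complete graph of essential neighbors, as in the simulations of [1]. Adding the known term $\zeta\cos(\sum_ix_i)$ to our quadratics makes every pair of agents essential, and changes $\mu$, $L$, and $x^\star$ arbitrarily little for small $\zeta$.

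### C. Problem Statements

**Problem 1.** *Find the least number of computations per agent with which a deterministic algorithm can guarantee error $\epsilon$ for every $n$.*

**Problem 2.** *Bound this number when $n$ is only polynomially large in $\kappa/\epsilon$.*

**Problem 3.** *Determine whether these lower bounds persist for randomized algorithms with inexact computations.*

## III. AN ADVERSARY THAT PRESERVES DIAGONAL DOMINANCE

This section constructs the quadratics used to solve Problems 1 and 2. Each is a chain of blocks of agents, in which consecutive blocks are coupled by a matrix that is close to a rank-one sign matrix.

### A. Sign Vectors Near Subspaces

The following lemma takes the place of the rotation in the classical argument.

**Lemma 1.** *Let $|B|<n$. Consider at most $n^2$ subspaces $E\subseteq\mathbb R^J$, each with its own nonempty index set $J\subseteq B$ and its own bound $d$ on its codimension. There is one $\sigma\in\{\pm1\}^B$ such that each $E$ contains a vector $y$ with $\|y\|_\infty\le1$ and*

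$$\sum_{j\in J}(1-\sigma_jy_j)\le3\sqrt{|J|(d+1)\ln n}.$$

*Proof.* See Appendix A. □

### B. The Construction

Fix a deterministic algorithm, a positive integer $T$, and $r,\xi\in(0,1)$. Put $p=r/(1+\xi r^2)$, and suppose that

$$T\le n^{1/25},\qquad \xi^T\ge n^{-1/10},\qquad p(1+\xi)\le q. \tag{2}$$

Throughout, $n$ exceeds a sufficiently large absolute constant $n_0$. Set

$$N=n^{1.1},\qquad M_t=n^{0.9}\xi^{t-1},\qquad m_t=\lfloor M_t\rfloor . \tag{3}$$

Then $n^{0.8}\le M_t\le n^{0.9}$ for $1\le t\le T$.

The adversary starts with $f_0(x)=\frac12\|x\|_2^2$ and proceeds in stages $t=1,\dots,T$. During stage $t$ it answers according to $f_{t-1}$. At the end of the stage it chooses a block $B_t$, signs $\sigma_i$ for $i\in B_t$, and a new objective $f_t=f_{t-1}-h_t$.

*1) The block.* Call an agent *free* if it belongs to no block yet. Stage $t$ is *complete*, and ends, as soon as exactly $m_t$ free agents have not computed during it. These agents form $B_t$.

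The stage also ends if the algorithm has halted, or requests more than $N$ computations in total. The excess request is not answered, and all later stages are empty. In these stages, $B_t$ is any set of $m_t$ free agents that have not computed during the stage.

Split $B_t$ into $\lceil\sqrt{m_t}\rceil$ *groups* whose sizes differ by at most one.

*2) The signs.* Apply Lemma 1 on $B_t$ to the following two families of subspaces simultaneously.

- For each agent $i\in\mathcal V$ and each group $J$ of $B_t$, take all $y\in\mathbb R^J$ such that
$$\sum_{j\in J}y_jx_j=0\quad\text{for every computation }(i,x)\text{ so far}. \tag{4}$$
 Concatenating the vectors supplied by the lemma over $J$ gives $y^{t,i}\in[-1,1]^{B_t}$.
- If $t\ge2$, for each group $J$ of $B_{t-1}$, take all $z\in\mathbb R^{B_t}$ such that
$$\sum_{i\in B_t}y^{t-1,i}_j z_ix_i=0\quad\text{for every computation }(j,x)\text{ so far with }j\in J. \tag{5}$$
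 The lemma supplies $z^J\in[-1,1]^{B_t}$.

The vectors $y^{t-1,i}$ were fixed one stage earlier. Thus all these subspaces, of which there are at most $n^2$, are determined before the signs on $B_t$ are chosen.

*3) The new term.* Let $h_1(x)=\frac pr\sum_{i\in B_1}\sigma_ix_i$. For $t\ge2$, let

$$h_t(x)=\frac p{M_{t-1}}\sum_{j\in B_{t-1}}\sum_{i\in B_t}W_{ji}x_jx_i,\qquad W_{ji}=y_j^{t-1,i}z_i^{J(j)},$$

where $J(j)$ is the group containing $j$. Note that $|W_{ji}|\le1$.

**Lemma 2.** *Every computation $(i,x)$ made in stages $1,\dots,t$ satisfies $\nabla_ih_t(x)=0$. Moreover, for $t\ge2$,*

$$\frac1{m_{t-1}m_t}\sum_{j\in B_{t-1}}\sum_{i\in B_t}\sigma_j\sigma_iW_{ji}\ge1-12\sqrt{\frac{N\ln n}{m_t\sqrt{m_{t-1}}}}. \tag{6}$$

*Proof.* No agent of $B_1$ computed in stage 1, which proves the first claim for $t=1$. Let $t\ge2$. For agents of $B_{t-1}$, the claim is (5). An agent $i\in B_t$ did not compute in stage $t$, so all its computations were included in (4) at the end of stage $t-1$. For each of them,

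$$\sum_jW_{ji}x_j=\sum_Jz_i^J\sum_{j\in J}y_j^{t-1,i}x_j=0.$$

No other variable appears in $h_t$.

For (6), write $m=m_{t-1}$, $m'=m_t$, and $g=\lceil\sqrt m\rceil$. Let $d_i$ and $d_J$ count the computations made so far by agent $i$ and by group $J$. Both families of counts sum to at most $N$, and $|J|\le2m/g$.

We have $1-ab\le(1-a)+(1-b)$ for $a,b\le1$. Hence, by Lemma 1, the average of $1-\sigma_j\sigma_iW_{ji}$ is at most

$$\frac3{mm'}\sum_{i\in B_t}\sum_J\sqrt{|J|(d_i+1)\ln n}+3\sum_J\frac{|J|}m\sqrt{\frac{(d_J+1)\ln n}{m'}}.$$

By concavity of the square root, this is at most

$$3\sqrt{\frac{2gN\ln n}{mm'}}+3\sqrt{\frac{3N\ln n}{gm'}}.$$

Using $\sqrt m\le g\le2\sqrt m$ gives (6). □

### C. The Lower Bound

**Theorem 1.** *Let $n\ge n_0$, let (2) hold, and let $1\le k\le T$. For every deterministic algorithm there is an $f\in\mathcal Q_n$ on which at least one of the following occurs:*

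*(a) the algorithm performs more than $n^{1.1}$ computations;*

*(b) all but at most $n^{0.94}$ agents perform at least $k$ computations each;*

*(c) the error is at least $r^{k-1}-\max\{r^T,\kappa n^{-1/25}\}$.*

*In cases (a) and (b), there are at least $k(n-n^{0.94})$ computations in total.*

*Proof.* By Lemma 2, all answers agree with

$$f(x)=f_T(x)=\tfrac12x^\top(I-P)x-a^\top x,$$

where $a^\top x=h_1(x)$ and $P$ is symmetric with zero diagonal. A row of $P$ indexed by $B_t$ has absolute sum at most $p$ over $B_{t-1}$ and at most $p\xi$ over $B_{t+1}$. All other entries vanish. Thus $f\in\mathcal F_n$ by (2).

To locate the minimizer, change variables so that every $\sigma_i$ is $1$. Let $u$ equal $r^{t-1}$ on $B_t$ and $0$ outside the blocks. The identity

$$pr^{t-2}+p\xi r^t=r^{t-1} \tag{7}$$

gives $|P|u+a\le u$ entrywise. Hence the unconstrained minimizer $x^\star=\sum_{j\ge0}P^ja$ satisfies $|x^\star|\le u$, and $f\in\mathcal Q_n$.

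Let $\eta=n^{-1/25}$. The right side of (6) is $1-O(n^{-1/20}\sqrt{\ln n})$, and $m_t/M_t\ge1-n^{-0.8}$. The product of these two lower bounds is at least $1-\eta$ for $n\ge n_0$. By (7), the average of $u-Pu-a$ over $B_t$ is therefore at most $\eta$ for $t<T$, and at most $\eta+p\xi r^T$ for $t=T$.

The vector $u-x^\star$ is nonnegative and satisfies

$$u-x^\star=P(u-x^\star)+(u-Pu-a).$$

Let $e_t$ be its average over $B_t$, and put $e_0=0$ and $e_{T+1}=r^T$. The entrywise bounds on $P$ give

$$e_t\le pe_{t-1}+p\xi e_{t+1}+\eta,\qquad1\le t\le T.$$

If the largest of $e_0,\dots,e_{T+1}$ has an index $t\in\{1,\dots,T\}$, then $e_t\le qe_t+\eta$. Thus every $e_t$ is at most $\max\{r^T,\kappa\eta\}$. In particular, some $i\in B_k$ has

$$|x_i^\star|\ge r^{k-1}-\max\{r^T,\kappa\eta\}. \tag{8}$$

If stages $1,\dots,k$ are complete, then every agent outside $B_1\cup\dots\cup B_k$ computed in each of them, and (b) holds. Otherwise, either (a) holds or the algorithm halted by the end of stage $k$.

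In the last case, Lemma 2 shows that $f+2h_k$ also agrees with all answers. This function is obtained from $f$ by negating the variables in $B_k\cup\dots\cup B_T$. It belongs to $\mathcal Q_n$, and its minimizer has $i$th coordinate $-x_i^\star$. The algorithm returns the same point for both functions, so (8) gives (c) for one of them. □

## IV. OPERATION COMPLEXITY

### A. Counts That Are Independent of the Network Size

Let $\operatorname{err}_n(b)$ be the infimum, over deterministic algorithms that perform at most $bn$ computations, of the worst-case error on $\mathcal F_n$. The next theorem solves Problem 1.

**Theorem 2.** *For every $\kappa>1$ and every real $b\ge0$,*

$$\lim_{n\to\infty}\operatorname{err}_n(b)=(1-1/\kappa)^{\lfloor b\rfloor}.$$

*Consequently, the least average count per agent that deterministically guarantees error $\epsilon\in(0,1)$ for all $n$ is*

$$\beta^\star=\left\lceil\frac{\ln\epsilon}{\ln(1-1/\kappa)}\right\rceil .$$

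*For all sufficiently large $n$, every deterministic algorithm with this guarantee has a quadratic instance on which either it performs more than $n^{1.1}$ computations, or all but $n^{0.94}$ agents perform at least $\beta^\star$ each.*

*Proof.* The upper bounds follow from (1). Fix $k\le T$ and $\xi\in(0,1)$, and take $r=q/(1+\xi)$. Then (2) holds for large $n$. The error bound in Theorem 1(c) tends to $r^{k-1}-r^T$ as $n\to\infty$. This is arbitrarily close to $q^{k-1}$ when $T$ is large and $\xi$ is small.

For the limit, take $k=\lfloor b\rfloor+1$. The budget $bn$ excludes (a) and (b) for large $n$. For the remaining claims, take $k=\beta^\star$. Then $q^{k-1}>\epsilon$, which excludes (c). □

**Remark 2.** On $\mathcal X$, the count in [1, Theorem 3] is $\beta=\ln(\epsilon/2)/\ln\alpha$. For step size $\gamma$ and momentum $\lambda$, its rate satisfies

$$\alpha\ge(1+2\lambda)(1-\gamma\mu)>q,$$

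and $\alpha\to q$ as $\lambda\to0$ and $\gamma\to1/L$. Each update in [1] evaluates two partial derivatives. Thus, as $\epsilon\to0$, the best-tuned guarantee of [1] can be improved by a factor of two, by using gradient descent. No deterministic algorithm improves it further uniformly in $n$, even with perfect synchrony. This worst-case statement is compatible with the speedups observed in [1] on a ten-agent example.

### B. Networks of Polynomial Size

We now solve Problem 2. Write $\ell=\ln(1/\epsilon)$ and

$$K=\min\big\{\kappa\ell,\ \sqrt{\kappa\ell\ln n}\big\}.$$

**Lemma 3.** *Let $0<c\le1/20$, $\kappa\ge4/c^2$, $0<\epsilon\le1/5$, and $n\ge(\kappa/\epsilon)^{25}$. Define*

$$k=\lfloor cK\rfloor,\qquad r=e^{-\ell/(2k)},\qquad\xi=e^{-\min\{1,\ (\ln n)/(20k)\}}.$$

*Then $k\ge\max\{3,cK/2\}$, and*

$$2k\le n^{1/25},\quad r^k=\sqrt\epsilon,\quad\xi^{2k}\ge n^{-1/10},\quad(1-r)(1-\xi)\ge\frac1{8c\kappa}.$$

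*Proof.* Since $\ln n\ge\ell$, we have $cK\ge c\sqrt\kappa\,\ell\ge2\ell>3$. Hence $k\ge3$ and $k\ge cK/2\ge\ell$. Also $2k\le\kappa\ell\le\kappa/\epsilon\le n^{1/25}$. The claims on $r^k$ and $\xi^{2k}$ follow from the definitions. Finally, $1-e^{-s}\ge s/2$ on $[0,1]$ gives

$$(1-r)(1-\xi)\ge\min\Big\{\frac\ell{8k},\frac{\ell\ln n}{160k^2}\Big\}\ge\min\Big\{\frac1{8c\kappa},\frac1{160c^2\kappa}\Big\}=\frac1{8c\kappa}.\qquad\square$$

**Theorem 3.** *There is an absolute constant $\kappa_0$ such that the following holds for $\kappa\ge\kappa_0$, $0<\epsilon\le1/5$, and $n\ge(\kappa/\epsilon)^{25}$. The optimal worst-case number of computations with which a deterministic algorithm guarantees error $\epsilon$ is $\Theta(nK)$ on $\mathcal Q_n$. On $\mathcal F_n$, it is $\Omega(nK)$ and $O(n\min\{\kappa\ell,\sqrt\kappa\ln n\})$.*

*Proof.* Use Lemma 3 with $c=1/20$, and set $T=2k$. Since

$$1-p(1+\xi)=\frac{(1-r)(1-\xi r)}{1+\xi r^2}\ge\frac{(1-r)(1-\xi)}2\ge\frac1\kappa,$$

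condition (2) holds. Alternative (c) of Theorem 1 would give error at least $\sqrt\epsilon-\epsilon>\epsilon$. Hence $\Omega(nk)=\Omega(nK)$ computations are needed.

The upper bounds use known methods. Gradient descent needs $O(\kappa\ell)$ full gradients. Restarted accelerated projected gradient descent [13] halves the Euclidean error every $O(\sqrt\kappa)$ gradients, so it needs $O(\sqrt\kappa\ln n)$.

On $\mathcal Q_n$, we use the Chebyshev approximation of monomials [14], [15]. Let $s=\lceil\kappa\ln(2/\epsilon)\rceil$, and let $S$ be a sum of $s$ independent uniform signs. The Chebyshev polynomials satisfy $z^s=\mathbb E\,\mathsf T_{|S|}(z)$. For an integer $d\ge1$, put

$$R(z)=\mathbb E\big[\mathsf T_{|S|}(z)\ \big|\ |S|\le d\big].$$

Then $R(1)=1$, and Hoeffding's inequality gives $|R(z)-z^s|\le4e^{-d^2/(2s)}$ on $[-1,1]$.

Run $d$ unprojected gradient steps from $0$, and combine the iterates with the coefficients of $R$. The error is

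$$\|R(I-H)x^\star\|_\infty\le q^s+4\sqrt n\,e^{-d^2/(2s)}.$$

This is at most $\epsilon$ for some $d=O(\sqrt{\kappa\ell\ln n})$. □

In particular, when $\ln n=O(\ell)$ in Theorem 3, Nesterov's count $\Theta(\sqrt\kappa\,\ell)$ per agent is optimal on all of $\mathcal F_n$.

## V. RANDOMIZED ALGORITHMS

In this section we solve Problem 3. A different construction is called for: randomized algorithms can recover a spectral approximation of a graph Laplacian from polylogarithmically many exact matrix-vector products [16]. We therefore use non-quadratic objectives and limit the precision.

An oracle is *$\delta$-accurate* if it answers each computation $(i,x)$ with error at most $\delta\max\{1,\|x\|_\infty\}$. Its errors may depend on $f$ and on earlier computations. By (1), such errors add at most $\kappa\delta$ to the error of projected gradient descent.

**Theorem 4.** *There are absolute constants $c_1,\kappa_1>0$ such that the following holds for $\kappa\ge\kappa_1$, $0<\epsilon\le1/5$, and $n\ge(\kappa/\epsilon)^{25}$. For every randomized algorithm that performs at most $c_1nK$ computations, there are an $f\in\mathcal F_n$ and an $n^{-1/4}$-accurate oracle for which the error exceeds $\epsilon$ with probability at least $1/2$.*

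*Proof.* See Appendix B. □

**Theorem 5.** *Fix $\kappa>1$, $b\ge0$, $\delta>0$, and $0<\epsilon<q^{\lfloor b\rfloor}$, and let $n$ be sufficiently large. For every randomized algorithm that performs at most $bn$ computations, there are an $f\in\mathcal F_n$ and a $\delta$-accurate oracle for which the error exceeds $\epsilon$ with probability at least $1/2$.*

*Proof.* See Appendix C. □

Thus, at any fixed precision, randomization cannot lower the count $\beta^\star$ of Theorem 2.

## VI. CONCLUSION

For densely coupled, diagonally dominant problems, gradient descent has exactly the optimal computation count among deterministic guarantees that are independent of the network size. We also found the optimal order for quadratics with feasible unconstrained minimizers when $\kappa$ is large and $n\ge(\kappa/\epsilon)^{25}$. Both lower bounds extend to randomized algorithms with adversarially inexact computations. The constants and the exponent $25$ were not optimized. We have not proved lower bounds for communications, for known sparse graphs, or for randomized algorithms with exact computations.

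## APPENDIX

We use Hoeffding's inequality [17] in the following form. A sum of at most $m$ values in $[-1,1]$, drawn independently or uniformly without replacement, exceeds its mean by $s$ with probability at most $e^{-s^2/(2m)}$.

In Appendices B and C, $\chi$ is a smooth nondecreasing function with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'\le2$.

### A. Proof of Lemma 1

Choose $\sigma$ uniformly at random, and fix one subspace $E$. Let $[v]$ denote $v$ with its entries clipped to $[-1,1]$. By linear programming duality,

$$\max_{y\in E,\ \|y\|_\infty\le1}\sigma_J^\top y=\min_{v\in E^\perp}\|\sigma_J-v\|_1\ge|J|-\sup_{v\in E^\perp}\sigma_J^\top[v].$$

The inequality uses $|\sigma_j-v_j|\ge1-\sigma_j[v_j]$.

With the convention $\operatorname{sgn}0=-1$, we have

$$[v]=\frac12\int_{-1}^1\operatorname{sgn}(v-s\mathbf 1)\,ds.$$

Thus $[v]$ is an average of sign patterns of vectors in $E^\perp+\mathbb R\mathbf 1$. This space has dimension at most $d+1$, so its sign patterns have VC dimension at most $d+1$. By the Sauer–Shelah lemma, there are at most $(|J|+1)^{d+1}\le n^{d+1}$ of them.

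Each pattern has inner product with $\sigma_J$ above $3\sqrt{|J|(d+1)\ln n}$ with probability at most $n^{-4.5(d+1)}$. A union bound over patterns and subspaces gives failure probability at most $n^{2-3.5}<1$. □

### B. Proof of Theorem 4

Take $k,r,\xi$ from Lemma 3 with $c=1/6400$, and take $m_t$ from (3). We choose $\kappa_1$ large, which also makes $n$ large.

*1) The objective.* Partition $\mathcal V$ uniformly at random into blocks $B_1,\dots,B_k$ of sizes $m_1,\dots,m_k$ and a remainder $B_{k+1}$. Define

$$w_t=r^{t-1}-r^t,\qquad\Phi_t=\mu\sum_{s=t+1}^km_sr^{s-1},\qquad\psi(s)=\max\{2s-1,0\}^3,$$

$$S_t(x,v)=\Big\langle\chi\Big(\frac{x-v}{w_t}\Big)\Big\rangle_{B_t}-\Big\langle\chi\Big(\frac{x-v}{w_t}\Big)\Big\rangle_{B_{t+1}},\qquad\Lambda_t(x)=\Phi_t\int_{\mathbb R}\psi(S_t(x,v))\,dv.$$

The integrand vanishes for large $|v|$, locally uniformly in $x$, so $\Lambda_t$ is $C^2$. The objective is

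$$f(x)=\frac\mu2\|x\|_2^2+\frac14\sum_{t=1}^{k+1}\sum_{i\in B_t}\big(x_i-\langle x\rangle_{B_t}\big)^2-\Phi_0\langle x\rangle_{B_1}+\sum_{t=1}^{k-1}\Lambda_t(x).$$

*2) Diagonal dominance.* Summing a geometric series and using Lemma 3,

$$\frac{\Phi_t}{w_tm_{t+1}}\le\frac{2\mu}{(1-r)(1-\xi)}\le\frac1{400}. \tag{9}$$

Let $i\in B_s$ and $j\in B_{s'}$ be distinct, with $s,s'\in\{t,t+1\}$. Then

$$\nabla_i\nabla_j\Lambda_t=\Phi_t\int\psi''(S_t)\,\nabla_iS_t\,\nabla_jS_t\,dv.$$

This is nonnegative if $s=s'$ and nonpositive otherwise. We have $0\le\psi''\le24$ on $[-1,1]$, $|\nabla_iS_t|\le2/(w_tm_s)$, and $\int|\nabla_jS_t|\,dv=1/m_{s'}$. By (9), the mixed derivative has magnitude at most $1/(8m_{s'})$.

The variance term contributes $-1/(2|B_t|)$ to every off-diagonal entry within $B_t$, and each block meets at most two couplings $\Lambda_t$. Hence all off-diagonal entries of $H$ are nonpositive, and their magnitudes sum to at most $3/4$ in each row. The variance terms and the couplings are invariant under $x\mapsto x+s\mathbf 1$, so $H\mathbf 1=\mu\mathbf 1$. Therefore

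$$H_{ii}=\mu+\sum_{j\ne i}|H_{ij}|\le1,$$

and $f\in\mathcal F_n$.

*3) The minimizer.* For $i\in B_s$ with $s\in\{t,t+1\}$,

$$\nabla_i\Lambda_t(x)=\pm\frac{\Phi_t}{m_s}\int\psi'(S_t(x,v))\,\frac1{w_t}\chi'\Big(\frac{x_i-v}{w_t}\Big)\,dv, \tag{10}$$

with the plus sign for $s=t$.

Let $u$ equal $r^{t-1}$ on $B_t$ for $t\le k$, and $0$ on $B_{k+1}$. At $x=u$, the two terms of $S_t$ vary on non-overlapping intervals of $v$. The integral in (10) is then $\psi(1)-\psi(0)=1$. Thus, for $i\in B_t$ with $t\le k$,

$$\nabla_if(u)=\mu r^{t-1}+\frac{\Phi_t-\Phi_{t-1}}{m_t}=0.$$

The gradient also vanishes on $B_{k+1}$, so $x^\star=u$.

*4) An ideal run.* Divide the computations into stages of length $\lfloor n/10\rfloor$. For small $c_1$, there are at most $k-1$ stages. At the start of stage $t$, reveal $B_1,\dots,B_{t-1}$. At each computation $(i,x)$ in that stage, reveal whether $i\in B_t$. Let $\mathcal H$ consist of the revealed information and the algorithm's random choices.

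The *ideal answer* is obtained from the formula for $\nabla_if(x)$ by deleting $\Lambda_t,\dots,\Lambda_{k-1}$ and replacing each unknown block average by its conditional mean given $\mathcal H$. All blocks after $B_t$ have the same conditional means, so this answer is determined by $\mathcal H$. We analyze the run in which all answers are ideal.

In stage $t$, let $U=B_{t+1}\cup\dots\cup B_{k+1}$. Let $U_0$ be the set of agents outside $B_1,\dots,B_{t-1}$ that have not been tested in this stage. Then $|U_0|\ge0.85n$, and the uniform distributions on $U$ and $U_0$ are within total variation distance

$$\frac{n/10+m_t}{0.85n}\le\frac18.$$

Each new test succeeds with conditional probability at most $m_t/(0.85n)$. By a Chernoff bound, at most $m_t/4$ members of $B_t$ are found during the stage, except with probability $e^{-\Omega(m_t)}$.

Given $\mathcal H$, the undiscovered members of $B_t$ form a uniform sample from $U_0$. Given also $B_t$, each later block is a uniform sample from $U$. Put $\tau=n^{-1/3}$. For any $\phi\in[-1,1]^n$ determined by $\mathcal H$, Hoeffding's inequality gives

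$$\big|\langle\phi\rangle_{B_t}-\mathbb E[\langle\phi\rangle_{B_t}\mid\mathcal H]\big|\le\tau,\qquad\big|\langle\phi\rangle_{B_s}-\langle\phi\rangle_U\big|\le\tau\quad(s>t), \tag{11}$$

except with probability $2(k+1)e^{-\tau^2m_k/2}$. The sum of $\phi$ over $B_t\cup U$ is known and $|U|\ge m_t$. Hence (11) also places each later block average within $2\tau$ of its conditional mean.

Apply (11) to $\phi=x/\max\{1,\|x\|_\infty\}$ and to the at most $n+1$ indicator vectors of sets $\{j:x_j>v\}$. Since $\tau^2m_k=\Omega(n^{2/15})$, all these estimates hold throughout the run with probability $1-o(1)$. They then hold for every vector $\chi((x-v)/w_s)$, because it is an average of those indicators.

On this event, for all $v$,

$$S_t(x,v)\le\tfrac14+\tfrac18+2\tau<\tfrac12,\qquad S_s(x,v)\le2\tau<\tfrac12\quad(s>t).$$

The deleted couplings therefore have zero gradient. By (9) and (10), replacing the average in $\Lambda_{t-1}$ changes the answer by at most $\tau$. The replacement in the variance term changes it by at most $\tau\max\{1,\|x\|_\infty\}$. Thus every ideal answer is $n^{-1/4}$-accurate.

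*5) Failure.* The actual oracle returns the ideal answer whenever that answer is $n^{-1/4}$-accurate, and the exact answer otherwise. The actual and ideal runs coincide with probability $1-o(1)$.

At the end of the ideal run, reveal $B_1,\dots,B_{k-1}$. The block $B_k$ is still a uniform $m_k$-subset of at least $n/2$ agents. Since $r^{k-1}\ge\sqrt\epsilon>2\epsilon$, a given output has error at most $\epsilon$ for at most one such subset. The success probability, averaged over partitions, is therefore $o(1)$. Some fixed partition proves the theorem. □

### C. Proof of Theorem 5

Let $T=\lfloor b\rfloor+1$. Choose constants $\theta,w\in(0,1/4)$ and $r\in(0,q)$ such that

$$(1-4\theta)T>b,\qquad r^{T-1}-Tw>\epsilon,\qquad(1-2w)(1-r-2w)\ge\mu.$$

Asymptotic notation below refers to $n\to\infty$ with these constants fixed.

*1) The objective.* Take $\xi=n^{-1/(10T)}$ in (3), so that $m_{t+1}/m_t\to0$. Choose disjoint blocks $B_1,\dots,B_T$ of these sizes uniformly at random, with independent uniform signs $\sigma_i$.

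Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $[0,1-\theta]$ and $\psi(1)=1$. Let $\omega$ be smooth and bounded, with $\omega(s)=s$ on $[-1,1]$, $|\omega'|\le1$, and $|\omega''|\le w$. Define

$$\Theta_t(x)=\int_0^1\psi\Big(\Big\langle\chi\Big(\frac{\sigma x-v}w\Big)\Big\rangle_{B_t}\Big)\,dv,$$

$$g(x)=\frac12\|x\|_2^2-\sum_{i\in B_1}\sigma_ix_i-r\sum_{t<T}\Theta_t(x)\sum_{i\in B_{t+1}}\omega(\sigma_ix_i),\qquad f=(1-2w)g.$$

We have $0\le\Theta_t\le1$. Also $\|\nabla\Theta_t\|_1\le1$, because this norm equals the decrease of the integrand between $v=0$ and $v=1$. Direct differentiation shows that each partial derivative of $\Theta_t$, and each absolute row sum of its Hessian, is $O(1/m_t)$ uniformly in $x$.

For an agent in $B_t$, the $t$th coupling therefore contributes $O(m_{t+1}/m_t)=o(1)$ to the partial derivative and to the absolute Hessian row sum. For an agent in $B_{t+1}$, it contributes at most $w$ in magnitude to the diagonal and at most $r$ to the absolute off-diagonal sum. Hence $f\in\mathcal F_n$ for large $n$.

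*2) The minimizer.* Define $y\in\mathcal X$ block by block: $y_i=\sigma_iu_t$ on $B_t$, where $u_1=1$ and $u_{t+1}=r\Theta_t(y)$, and $y_i=0$ elsewhere. Since $u_t-w\le\Theta_t(y)\le u_t$, we have $u_T\ge r^{T-1}-Tw>\epsilon$.

By construction, $\|\nabla f(y)\|_\infty=o(1)$. Then (1) gives

$$\|y-x^\star\|_\infty\le\kappa\|y-G(y)\|_\infty=o(1).$$

Thus $\sigma_ix_i^\star>\epsilon$ on $B_T$, and an output with error at most $\epsilon$ must match every sign on $B_T$.

*3) An ideal run.* Use $T$ stages of length $\lfloor(1-4\theta)n\rfloor$, which cover the budget. At the start of stage $t$, reveal the earlier blocks and their signs. At each computation $(i,x)$, reveal whether $i\in B_t$ and, if so, its sign.

The ideal answer omits the $o(1)$ contribution identified above and sets $\Theta_s=0$ for $s\ge t$. It is determined by the revealed information.

In the ideal run, tests of distinct agents sample without replacement from a population of size $n-o(n)$. With probability $1-o(1)$, at least $3\theta m_t$ members of $B_t$ therefore remain undiscovered throughout stage $t$, for every $t$.

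Each unrevealed sign independently satisfies $\sigma_jx_j\le0$ with probability at least $1/2$. Apply Hoeffding's inequality and a union bound over the $O(n)$ computations. With probability $1-o(1)$, at every computation of stage $t$, each $B_s$ with $s\ge t$ contains at least $\theta m_s$ such coordinates. This forces $\Theta_s(x)=0$, so all ideal answers are $\delta$-accurate.

As in Appendix B, a $\delta$-accurate oracle reproduces the ideal run with probability $1-o(1)$. At its end, at least $3\theta m_T$ signs are unrevealed, and the output matches them with probability at most $2^{-3\theta m_T}$. The average success probability is thus $o(1)$, and some fixed instance proves the theorem. □
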